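\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cS{\mathcal S}
\def\bw{{\bf w}}
\def\bq{{\bf q}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Maj}{Maj}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Learning Mixed Multinomial Logit Models at the Optimal Rate\\ from Three Comparisons per User}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a mixture of $r$ multinomial logit (MNL) models over $n$ objects when each user reports $\ell$ pairwise comparisons, drawn from the edges of a graph. Oh and Shah showed that about $r^{3.5}n^3(\log n)^4$ users suffice for well-conditioned mixtures on sparse expanders. Later guarantees that are nearly linear in $n$ need enough comparisons from each user to classify that user.

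We give a polynomial-time algorithm that works for every $\ell\geq3$ and every connected graph, under weaker conditions than those of Oh and Shah. For well-conditioned mixtures on expanders, with $r$ up to about $\sqrt n$, it reaches relative error $\eps$ from
\[
\frac{rn}{\ell\eps^2}\,\big(1+re^{-\Theta(\ell)}\big)
\]
users, plus a number that is independent of $\eps$ and nearly linear in $n$, however dense the graph. We prove a lower bound of the same form. Thus, for small $\eps$, the minimax sample size is $\Theta(r^2n/\eps^2)$ with three comparisons per user, and $O(\log r)$ comparisons per user give the rate attainable with known user types. On dense graphs the main step is a new procedure that finds the span of the components one dimension at a time, using a quantitative Stone--Weierstrass argument.
\end{abstract}

\section{Introduction}

\noindent{\bf Background.} Preference data often come from many people, each of whom answers very few questions. The people disagree, so one score per object does not describe them, and a handful of answers does not reveal which group a person belongs to. We ask how many such people are needed to learn the preferences of every group.

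\head{Mixed MNL.} An MNL model on $n$ objects is a positive vector $\bw$ with $\sum_iw_i=1$. It prefers $j$ to $i$ with probability $w_j/(w_i+w_j)$. A mixed MNL model consists of $r\geq2$ such vectors $\bw^{(1)},\dots,\bw^{(r)}$, one for each \emph{type} of user, and a distribution $\bq$ on the types.

\head{Brief history.} For a single MNL model on an expander, order $n/\eps^2$ comparisons are necessary and sufficient for error $\eps$ \cite{NOS,HOX,SBB}. For mixtures, the closest work is that of Oh and Shah \cite{OS}, which builds on Jain and Oh \cite{JO}. They recover the pairwise marginals of each type by tensor decomposition and then apply {\sc RankCentrality}. For fixed $r$ and $\ell$ and a graph with $N$ edges, their bound is of order $N^3\log N$. They summarize it as $r^{3.5}n^3(\log n)^4$ for $N=O(n\log n)$ and $r\ll n^{2/7}$.

Wu et al.\ \cite{Wu} reduce the total number of comparisons to $r^2n\,{\rm polylog}(n)$ for random weights on the complete graph. They cluster the users by their net-win vectors, and for this each user must supply $r^2{\rm polylog}(n)$ comparisons. The guarantees of \cite{NOTX,SS,NZ} also rest on locating individual users. The papers \cite{ZPX,CKT,ZZLL} study identifiability, with emphasis on two components. For topic models \cite{RSS} and mixed linear regression \cite{Kong}, small batches are known to reveal the span of the components at a cost nearly linear in the ambient dimension. Here that dimension is $N$, which can be of order $n^2$.

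\head{Problem.} We use the observation model of \cite{OS}. A graph $G=([n],E)$ with $E=\{(i_k,j_k):k\in[N]\}$ is given. Each user independently draws a hidden type from $\bq$ and a uniformly random sequence of $\ell$ distinct edges. Given these, the $\ell$ outcomes are independent and follow the MNL model of that type. From a set $\cS$ of users we must estimate $\bq$ and all $\bw^{(a)}$, up to relabeling.

\head{Contributions.} Theorem~\ref{thm:main} improves the main theorem of \cite{OS}. It weakens the incoherence condition and replaces the cubic dependence on $N$ by a nearly linear dependence on $n$. Theorems~\ref{thm:regular} and~\ref{thm:lower} give upper and lower bounds of the same form in $n,r,\ell,\eps$ for well-conditioned mixtures.

Several ingredients are borrowed. Splitting coordinates into three views is from \cite{CR,AHK}, whitening and tensor power iteration are from \cite{AGH}, and the net-win projection is from \cite{Wu}. We use the max-norm argument of \cite{SrSh}, the mean estimators of \cite{Min,Hop}, and the decomposition algorithm of \cite{MSS}. To our knowledge, two steps are new. One is the subspace-growing procedure, which removes the dependence on the number of edges. The other applies the majority polynomial, a standard amplification device, to reduce the variance of moment estimators even when users cannot be classified.

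\head{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_i(\cdot)$ for the $i$th largest singular value, and $\circ$ for the entrywise product. For a third-order tensor, $\|T\|_\flat$ is the largest operator norm of its three matrix flattenings. Positive constants $C,c$ may change from line to line and are absolute unless stated otherwise. In running times we ignore numerical precision.

\section{Main result}

\noindent{\bf Definitions.} The outcome $x_k$ on edge $k$ is $+1$ if $j_k$ wins and $-1$ otherwise. Put $\theta^{(a)}_i=\log w^{(a)}_i$. For type $a$, the mean of $x_k$ is
\[
P_{ka}=\frac{w^{(a)}_{j_k}-w^{(a)}_{i_k}}{w^{(a)}_{j_k}+w^{(a)}_{i_k}}=\tanh\frac{\theta^{(a)}_{j_k}-\theta^{(a)}_{i_k}}2 .
\]
With $P_a=[P_{ka}]_{k\in[N]}$ and $Q=\diag(\bq)$, set
\[
p_a=P_a/\sqrt N,\qquad B=[p_1\cdots p_r]\,Q^{1/2},\qquad M=BB^T .
\]
Then $\|p_a\|\le1$, and $NM$ is the matrix $M_2$ of \cite{OS}. Define $(\nabla u)_k=(u_{j_k}-u_{i_k})/\sqrt N$ for $u\in\R^n$. Let $\Pi$ be the orthogonal projection onto the range of $\nabla$. Its rank is less than $n$.

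\head{Sufficient conditions for learning.}
\begin{itemize}
\item[C1.] $M$ has rank $r$. Let $U\in\R^{N\times r}$ be an orthonormal basis of its range, with rows $U_k$, and let $\mu=\sqrt{N/r}\,\max_k\|U_k\|\ge1$.
\item[C2.] $N\geq C\mu^2r\log(2r)$ for a sufficiently large $C$.
\item[C3.] $G$ is connected. Let $\gamma>0$ be the second smallest eigenvalue of its combinatorial Laplacian divided by its average degree $2N/n$.
\end{itemize}
Conditions (C1) and (C3) are as in \cite{OS}. Condition (C2) replaces their stronger requirement $N\geq C\mu^6r^{3.5}(\sigma_1(M)/\sigma_r(M))^{4.5}$. In terms of their spectral gap $\xi$, we have $\gamma\geq\xi d_{\min}/d_{\max}$.

The algorithm is given $r$ and numbers $b,\sigma,q_0,\kappa$ such that, for all $a,i,j$,
\begin{equation}\label{eq:par}
w^{(a)}_i/w^{(a)}_j\le b,\qquad \sigma\le\sigma_r(M)\le\sigma_1(M)\le\kappa\sigma,\qquad q_0\le q_a\le\kappa q_0 .
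\end{equation}
Since $\sigma_r(M)\le q_a$ and $\sigma_1(M)\le1$, we may assume $\sigma\le q_0$ and $\kappa\le1/\sigma$. Put
\begin{equation}\label{eq:m0}
\rho=\frac1{\ell\sigma},\qquad m_0=\min\big\{\kappa\rho(1+\rho)N,\ b^3r^7\sigma^{-6}n\big\}\log N .
\end{equation}

\begin{thm}\label{thm:main}
Assume (C1)--(C3) and $3\le\ell\le N$, and let $\eps,\delta\in(0,1/2)$. There is a polynomial-time algorithm whose output, with probability at least $1-\delta$ and after relabeling, satisfies
\begin{equation}\label{eq:goal}
|\hat q_a-q_a|\le\eps q_a\qquad\text{and}\qquad\frac{\|\hat\bw^{(a)}-\bw^{(a)}\|}{\|\bw^{(a)}\|}\le\frac{b^2}{\sqrt\gamma}\,\eps\qquad\text{for all }a\in[r],
\end{equation}
provided that
\[
|\cS|\geq C\log(1/\delta)\left[\frac{1+\rho}{q_0\,\eps^2}\Big(\frac n\ell+\kappa^5(1+\rho)^2\log(2r)\Big)+m_0\right].
\]
\end{thm}

Call a model \emph{$K$-regular} if its dynamic range $\max_{a,i,j}w_i^{(a)}/w_j^{(a)}$ is at most $K$ and all of $q_1,\dots,q_r,\sigma_1(M),\dots,\sigma_r(M)$ lie in $[1/(Kr),K/r]$. We then take $b=K$, $\sigma=q_0=1/(Kr)$ and $\kappa\le K^2$. From $UU^T\preceq M/\sigma$ and $M_{kk}\le1/N$ we get $\mu^2\le K$. So Theorem~\ref{thm:main} covers regular models with $r$ up to order $N/\log N$. For $r$ up to about $\sqrt n$ we can sharpen the dependence on $\ell$.

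\begin{thm}\label{thm:regular}
For each $K$ there are $C_K,c_K>0$ with the following property. Let $G$ be connected, $r^2\log(2r)\le c_Kn$, $3\le\ell\le n/\log(2r)$ and $\eps,\delta\in(0,1/2)$. A polynomial-time algorithm achieves \eqref{eq:goal} with probability at least $1-\delta$ on every $K$-regular model, provided that
\[
|\cS|\geq C_K\log(1/\delta)\left[\frac{rn}{\ell\eps^2}\big(1+re^{-c_K\ell}\big)+m_0\right].
\]
If it is also known that $\sigma_r(\Pi M\Pi)\geq1/(Kr)$, then $m_0$ can be replaced by $\frac{rn}\ell(1+\frac r\ell)\log n$.
\end{thm}

The lower bound holds on every graph and in a neighborhood of every model.

\begin{thm}\label{thm:lower}
Let $n\geq C$ and $r\le n^2$. Fix a graph, a model of dynamic range at most $b$, a type $a$, and $\eps>0$ with $t:=12b^{3/2}\eps\le1/4$. Consider all models obtained by multiplying the entries of $\bw^{(a)}$ by factors in $[e^{-t},e^t]$ and renormalizing. Suppose that on each of them, with probability at least $1/2$, an estimator returns $r$ vectors, one of which has relative error at most $\eps$ for type $a$. Then
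\[
|\cS|\geq\frac{c\,n}{b^3\ell\eps^2q_a}\max\Big\{1,\frac{(2b)^{-\ell}}{q_a}\Big\}.
\]
In particular, if $G$ carries a $K$-regular model and $\eps\le1/(48K^2)$, then learning all $2K$-regular models to relative error $\eps$ requires
$|\cS|\geq cK^{-3}\frac{rn}{\ell\eps^2}\big(1+r(2K)^{-\ell}\big)$.
\end{thm}

\head{An illustration of the theorems.} Let $K$, $1/\gamma$ and $1/\delta$ be bounded, and let $r,\ell$ be as in Theorem~\ref{thm:regular}. Once $\eps$ is small enough that $m_0$ is not the dominant term, the minimax number of users is
\[
\Theta(r^2n/\eps^2)\ \text{ for bounded }\ell\ge3,\qquad\Theta\big(rn/(\ell\eps^2)\big)\ \text{ for }\ell\geq c_K^{-1}\log r .
\]
In the setting of \cite{OS}, where $N=O(n\log n)$ and $\ell,\eps$ are constants, our entire bound is $O(r^2n\log^2n)$, and $\Omega(r^2n)$ users are necessary. On the complete graph with $r,\ell,\eps$ fixed, their bound is $n^6\log n$ and ours is $n\log n$.

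Random weights, which are the examples in both \cite{OS} and \cite{Wu}, satisfy the extra condition of Theorem~\ref{thm:regular}.

\begin{propo}\label{prop:ex}
Let $d_{\max}\le D\cdot2N/n$ and let $\bq$ be uniform. Before normalization, let the $\theta^{(a)}_i$ be i.i.d.\ from a fixed non-degenerate law with bounded support. There are $K,c>0$, depending only on $D$ and this law, such that if $r\le c\sqrt{n/\log n}$, then with probability at least $1-1/n$ the model is $K$-regular and $\sigma_r(\Pi M\Pi)\geq1/(Kr)$.
\end{propo}

For such weights on the complete graph, constant accuracy takes $O(r^2n\log n)$ comparisons in total when $\ell=3$, and $O(rn\log n)$ when $\ell\geq r$. The guarantee in \cite{Wu} uses $r^2n\,{\rm polylog}(n)$ comparisons and $r^2{\rm polylog}(n)$ per user, though it also recovers the types of most users.

\section{Algorithm}

One run of the algorithm has the following steps. Each step that uses data takes fresh users.
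\begin{enumerate}
\item[0.] Partition the edges at random into three parts, giving three views of a user.
\item[1.] Compress each view to an $r$-dimensional feature vector.
\item[2.] From the moments of the features, estimate $\bq$ and find statistics whose conditional means single out each type.
\item[3.] Weight one view by the statistic of another to estimate $\Pi p_a$, and fit $\bw^{(a)}$.
\end{enumerate}

\head{Three views.} Assign each edge independently and uniformly to one of $E_1,E_2,E_3$. Let $N_v=|E_v|$, and let $I_v$ be the coordinate projection onto $E_v$. View indices are taken modulo $3$. The partition is \emph{good} if $N_v\geq N/4$ and $U^TI_vU\succeq I/4$ for each $v$.

Put $s=\lceil\ell/96\rceil$. We retain a user who has at least $s$ edges in every part, and call the first $s$ comparisons in $E_v$ the $v$th \emph{view}. Let $X_v$ be the average of $N_vN^{-1/2}x_ke_k$ over the edges $k$ of that view.

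\begin{lemma}\label{lem:views}
Under (C2), the partition is good with probability at least $0.99$. For a good partition, a user is retained with probability at least $3/16$, independently of the type. The three views of a retained user are independent given the type $a$, and
\[
\E[X_v\mid a]=I_vp_a,\qquad\Cov(X_v\mid a)\preceq I/s .
\]
\end{lemma}

Thus $Cm$ users yield $m$ retained users with probability at least $0.99$. We absorb this factor into the constants below.

\subsection{Phase 1: Subspace estimation.}

We seek matrices $F_v\in\R^{N\times r}$ with
\begin{equation}\label{eq:F}
\|F_v\|\le1,\qquad\sigma_r(F_v^TI_vB)\geq\sqrt\sigma/8\qquad(v=1,2,3).
\end{equation}
On a sparse graph, the singular vectors of a second moment suffice. On a dense graph one would like to apply $\Pi$ first, but this can destroy (C1). For example, on the complete graph, let the weights be constant on three blocks of objects, with block values proportional to $(2,1,1)$, $(1,2,1)$ and $(1,2,4)$ for three types. The $p_a$ are linearly independent, while the $\Pi p_a$ span only two dimensions.

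The vectors $\Pi p_a$ do remain well separated. So $\Pi$ supplies functions on the set of types that separate its points. Third moments let us multiply two functions of the type, and repeated products of separating functions span all functions. We turn this into a stable procedure that gains one dimension per round.

\begin{thm}\label{thm:sub}
Under (C1) and (C2), with probability at least $0.9$ the partition is good and Phase 1 achieves \eqref{eq:F}, using any one of the following numbers of users:
\begin{itemize}
\item[(a)] $C\kappa\rho(1+\rho)N\log N$;
\item[(b)] $C\kappa\rho(1+\rho)n\log N$, if $\sigma_r(\Pi M\Pi)\geq\sigma$, $\ell\le n$ and $N\geq C\sigma^{-2}$;
\item[(c)] $Cb^3r^7\sigma^{-6}n\log N$, if $N\geq Cb^2r^3\sigma^{-3}$.
\end{itemize}
\end{thm}

\subsection{Phase 2: Spectral decomposition.}

Fix a good partition. Let $Y_v\in\R^r$ be a known function of view $v$, and let $A_v$ be the matrix with columns $\sqrt{q_a}\,\E[Y_v\mid a]$. We call $Y_1,Y_2,Y_3$ \emph{features of noise level $\nu$} if, for all $v$ and $a$,
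\[
1\le\sigma_r(A_v)\le\sigma_1(A_v)\le8\sqrt\kappa,\qquad\Cov(Y_v\mid a)\preceq\nu I .
\]
By \eqref{eq:F} and Lemma~\ref{lem:views}, the \emph{linear features} $Y_v=8\sigma^{-1/2}F_v^TX_v$ have noise level $64/(s\sigma)\le C\rho$.

\begin{thm}\label{thm:tensor}
Let $\eps\le1/2$. Given features of noise level $\nu$ and $C\kappa^5(1+\nu)^3\log(2r)/(q_0\eps^2)$ users, Phase 2 computes $\hat\bq$ and $L_1,L_2,L_3\in\R^{r\times r}$ such that, with probability at least $0.95$ and after relabeling,
\begin{equation}\label{eq:L}
|\hat q_a-q_a|\le\eps q_a,\qquad\|L_vA_v-I\|\le\eps/\sqrt\kappa\qquad\text{for all }a,v .
\end{equation}
\end{thm}

For Theorem~\ref{thm:regular} we run this phase twice. The first run has constant accuracy and is used to build less noisy features for the second.

\begin{thm}\label{thm:maj}
Let the model be $K$-regular with $N\geq C_Kr\log(2r)$. Suppose \eqref{eq:L} holds for the linear features with $\eps=10^{-5}$. Then, without further data, one can construct polynomial-time computable features of noise level $\nu\le C_K(1+re^{-c_K\ell})$.
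\end{thm}

\subsection{Phase 3: Estimating the weights.}

Put $\psi_{a,v}=e_a^TL_vY_v$. We estimate $\E[\psi_{a,v-1}\Pi X_v]$ for $v=1,2,3$, add the three estimates, and divide by $\sqrt{\hat q_a}$ to obtain $\hat z_a$. Then we take $\hat w^{(a)}_i=e^{\hat\theta_i}/\sum_je^{\hat\theta_j}$, where $\hat\theta$ minimizes the convex function
\begin{equation}\label{eq:fit}
\mathcal L(\theta)=\frac2N\sum_k\log\cosh\frac{\theta_{j_k}-\theta_{i_k}}2-\<\hat z_a,\nabla\theta\>
\end{equation}
subject to $\sum_i\theta_i=0$ and $\max_{i,j}(\theta_i-\theta_j)\le\log b$.

\begin{thm}\label{thm:fit}
(i) Suppose \eqref{eq:L} holds with $\eps\le1/2$ for features of noise level $\nu$. With $C(1+\nu)(n/\ell+\log(2r))/(q_0\eps^2)$ users, we have $\max_a\|\hat z_a-\Pi p_a\|\le7\eps$ with probability at least $0.95$.

(ii) Under (C3), for any $\hat z_a$, the fitted weights satisfy $\|\hat\bw^{(a)}-\bw^{(a)}\|/\|\bw^{(a)}\|\le\sqrt{2/\gamma}\;b^2\|\hat z_a-\Pi p_a\|$.
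\end{thm}

\section{Discussion}

For regular mixtures on expanders and small $\eps$, hiding the types multiplies the sample size by $1+re^{-\Theta(\ell)}$. Three gaps remain. The constants in the exponents of Theorems~\ref{thm:regular} and~\ref{thm:lower} differ, so the bounds do not match up to a constant when $1\ll\ell\lesssim\log r$. The term $m_0$ is not shown to be optimal in general; for an arbitrary regular model on a dense graph it is $O(r^{13}n\log n)$, and we have not optimized this exponent. Finally, we make no optimality claim about the dependence on $b$, $\kappa$ or $\gamma$.

{\small
\begin{thebibliography}{99}
\bibitem{AGH} A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. \emph{JMLR}, 2014.
\bibitem{AHK} A. Anandkumar, D. Hsu, S. Kakade. A method of moments for mixture models and hidden Markov models. \emph{COLT}, 2012.
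\bibitem{CR} K. Chaudhuri, S. Rao. Learning mixtures of product distributions using correlations and independence. \emph{COLT}, 2008.
\bibitem{CKT} F. Chierichetti, R. Kumar, A. Tomkins. Learning a mixture of two multinomial logits. \emph{ICML}, 2018.
\bibitem{HOX} B. Hajek, S. Oh, J. Xu. Minimax-optimal inference from partial rankings. \emph{NIPS}, 2014.
\bibitem{Hop} S. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. \emph{Ann. Statist.}, 2020. arXiv:1809.07425.
\bibitem{JO} P. Jain, S. Oh. Learning mixtures of discrete product distributions using spectral decompositions. \emph{COLT}, 2014.
\bibitem{Kong} W. Kong, R. Somani, S. Kakade, S. Oh. Robust meta-learning for mixed linear regression with small batches. arXiv:2006.09702.
\bibitem{MSS} T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016. arXiv:1610.01980.
\bibitem{Min} S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.}, 2018. arXiv:1605.07129.
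\bibitem{NOS} S. Negahban, S. Oh, D. Shah. Rank Centrality: ranking from pairwise comparisons. \emph{Oper. Res.}, 2017.
\bibitem{NOTX} S. Negahban, S. Oh, K. Thekumparampil, J. Xu. Learning from comparisons and choices. arXiv:1704.07228.
\bibitem{NZ} D. Nguyen, A. Y. Zhang. Efficient and accurate learning of mixtures of Plackett--Luce models. arXiv:2302.05343.
\bibitem{OS} S. Oh, D. Shah. Learning mixed multinomial logit model from ordinal data. \emph{NIPS}, 2014. arXiv:1411.0073.
\bibitem{RSS} Y. Rabani, L. Schulman, C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. arXiv:1212.1527.
\bibitem{SS} D. Shah, D. Song. Learning RUMs: reducing mixture to single component via PCA. arXiv:1812.11917.
\bibitem{SBB} N. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, M. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. \emph{JMLR}, 2016.
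\bibitem{SrSh} N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. \emph{COLT}, 2005.
\bibitem{Tro} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{Wu} R. Wu, J. Xu, R. Srikant, L. Massouli\'e, M. Lelarge, B. Hajek. Clustering and inference from pairwise comparisons. arXiv:1502.04631.
\bibitem{ZZLL} X. Zhang, X. Zhang, P.-L. Loh, Y. Liang. On the identifiability of mixtures of ranking models. Preprint, 2022.
\bibitem{ZPX} Z. Zhao, P. Piech, L. Xia. Learning mixtures of Plackett--Luce models. \emph{ICML}, 2016.
\end{thebibliography}}

\newpage
\noindent{\Large\bf Supplementary material}
\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:regular}}

Phase 1 can always be done with $Cm_0$ users. If $N\geq Cb^2r^3\sigma^{-3}$, take the cheaper of (a) and (c) in Theorem~\ref{thm:sub}. Otherwise $\kappa\rho(1+\rho)N\le\sigma^{-3}N\le Cb^2r^3\sigma^{-6}$, so (a) costs at most $Cm_0$.

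For Theorem~\ref{thm:main}, apply Theorems~\ref{thm:tensor} and~\ref{thm:fit}(i) to the linear features, with accuracy $c\eps$. Since $\nu\le C\rho$, the cost is at most a constant times the bracket in Theorem~\ref{thm:main}.

For Theorem~\ref{thm:regular}, the assumption $r^2\log(2r)\le c_Kn$ and $N\geq n-1$ give (C2) and the conditions on $N$ in Theorems~\ref{thm:sub}(b) and~\ref{thm:maj}. Use Theorem~\ref{thm:sub}(b) under the extra hypothesis. The first run of Phase 2 costs
\[
C_Kr(1+r/\ell)^3\log(2r)\le C_K\tfrac{rn}\ell(1+\tfrac r\ell),
\]
because $(1+r/\ell)^2\log(2r)\le2(\ell+r^2)\log(2r)/\ell\le Cn/\ell$. This is absorbed by the budget for Phase 1. Now use the features of Theorem~\ref{thm:maj} and put $\Lambda=1+re^{-c_K\ell}$. Phases 2 and 3 cost $C_Kr\Lambda\eps^{-2}(n/\ell+\Lambda^2\log(2r))$. Since $\ell e^{-2c_K\ell}\le C_K$, we have $\Lambda^2\log(2r)\le C_Kn/\ell$, which gives the stated cost.

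It remains to amplify the success probability. Measure the distance between two unordered lists $(q_a,z_a)_a$ and $(q'_a,z'_a)_a$ by
\[
\min_\pi\max_a\max\big\{|\log(q_a/q'_{\pi(a)})|,\ \|z_a-z'_{\pi(a)}\|\big\},
\]
where $\pi$ ranges over permutations. This is a metric, computable by bipartite matching. In both cases, one run gives a list within $\eps/6$ of $(q_a,\Pi p_a)_a$ with probability at least $3/4$. Make $C\log(1/\delta)$ independent runs, each with its own partition. With probability at least $1-\delta$, more than half succeed. Select a list that is within $\eps/3$ of more than half of the lists. It is within $\eps/2$ of the truth, and Theorem~\ref{thm:fit}(ii) gives \eqref{eq:goal}. \qed

\section{Proof of the guarantee for subspace estimation in Theorem~\ref{thm:sub}}

Matrix means are estimated as follows.

\begin{lemma}[{\cite[Corollary 3.1]{Min}}]\label{lem:min}
Let $Z$ be a random $d_1\times d_2$ matrix with $\|\E ZZ^T\|,\|\E Z^TZ\|\le V$, where $V$ is known. From $m$ independent copies one can compute an estimate of $\E Z$ whose error in operator norm is at most $C\sqrt{V\log(d_1+d_2)/m}$ with probability at least $0.999$. The estimator applies a fixed function to the singular values of each copy and averages the results.
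\end{lemma}

\head{Part (a).} The matrix $\Sigma=\E X_vX_{v+1}^T=(I_vB)(I_{v+1}B)^T$ has rank $r$. For a good partition $\sigma_r(I_vB)\geq\sqrt\sigma/2$, so $\sigma_r(\Sigma)\geq\sigma/4$. By Lemma~\ref{lem:views},
\[
\E[\|X_v\|^2\mid a]\le2N/s,\qquad\E X_vX_v^T\preceq(\kappa\sigma+1/s)I .
\]
By conditional independence, Lemma~\ref{lem:min} applies with $V=(2N/s)(\kappa\sigma+1/s)\le CN\sigma^2\kappa\rho(1+\rho)$. It gives $\|\hat\Sigma-\Sigma\|\le\sigma/16$. Let $F_v$ consist of the top $r$ left singular vectors of $\hat\Sigma$. Then $\|(I-F_vF_v^T)\Sigma\|\le\sigma/8$. Every unit vector in the range of $I_vB$ is therefore within $1/2$ of the range of $F_v$, and \eqref{eq:F} follows.

\head{The projected second moment.} Parts (b) and (c) use the users directly, without the partition. Encode the $i$th comparison of a user as $y_i=\sqrt Nx_{k_i}e_{k_i}$. Then $\E[y_i\mid a]=p_a$ and $\E[y_iy_i^T\mid a]=I$. For $d=2,3$, the tensor $\E[y_1\otimes\dots\otimes y_d\mid a]$ is obtained from $p_a^{\otimes d}$ by deleting entries with a repeated index and multiplying by $1+O(1/N)$. Since $\|p_a\|_\infty^2\le1/N$, the deleted entries have squared sum at most $3/N$. Hence
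\begin{equation}\label{eq:bias}
\big\|\E[y_1\otimes\dots\otimes y_d\mid a]-p_a^{\otimes d}\big\|_F\le C/\sqrt N .
\end{equation}

Let $1\le h\le\min\{\ell/2,n\}$ be an integer. Let $\bar y$ and $\bar y'$ be the averages of the first $h$ and the next $h$ vectors $y_i$. Given the type and the first group, the second is sampled from at least $N/2$ edges. So $\bar y'$ has conditional mean of norm at most $2$ and, by \eqref{eq:wor} below, conditional covariance at most $2I/h$. The conditional mean of $\|\Pi\bar y'\|^2$ is thus at most $6n/h$. Also $\E\bar y\bar y^T\preceq(\kappa\sigma+1/h)I$, and the two groups are exchangeable.

Apply Lemma~\ref{lem:min} to $\Pi\bar y\,(\Pi\bar y')^T$ and use \eqref{eq:bias}. For any $\zeta\geq C/\sqrt N$, we obtain a symmetric estimate of $\Pi M\Pi$ with error at most $\zeta$ from $C\frac nh(\kappa\sigma+\frac1h)\zeta^{-2}\log N$ users. Let $\Gamma_0$ consist of its top $r$ eigenvectors. Its other eigenvalues are at most $\zeta$, so $\|(I-\Gamma_0\Gamma_0^T)\Pi B\|^2\le2\zeta$. Thus $\Gamma=\Pi\Gamma_0$ satisfies
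\begin{equation}\label{eq:Gamma}
\|\Gamma\|\le1,\qquad\|\Gamma^TBu\|^2\geq\|\Pi Bu\|^2-2\zeta\|u\|^2\quad\text{for all }u\in\R^r .
\end{equation}

\head{Part (b).} Take $h=\lfloor\ell/2\rfloor$, $\zeta=\sigma/10$ and $F_v=\Gamma$. Then $\sigma_r(\Gamma^TB)\geq\sqrt{0.8\sigma}$. The partition is independent of $\Gamma$, and each row of $B$ has squared norm at most $1/N$. Hence $\E\|\Gamma^T(I_v-I/3)B\|_F^2\le r/N$. Since $N\geq C\sigma^{-2}\geq Cr/\sigma$, Markov's inequality shows that all three norms are at most $\sqrt\sigma/10$ with probability at least $0.99$. As $\sqrt{0.8}/3-1/10>1/8$, this proves \eqref{eq:F}.

\head{Part (c): separating the types.} On $[-\log b,\log b]$, the derivative of $\tanh(t/2)$ lies in $[1/(2b),1/2]$. For $a\neq a'$, put $f=p_a-p_{a'}$ and $g=\nabla(\theta^{(a)}-\theta^{(a')})$. Comparing coordinates gives $\<f,g\>\geq\|g\|^2/(2b)$ and $\<f,g\>\geq2\|f\|^2$. Since $\Pi g=g$,
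\[
\|\Pi f\|^2\geq\<f,g\>^2/\|g\|^2\geq\|f\|^2/b .
\]
Also $f=Bu$ with $u=e_a/\sqrt{q_a}-e_{a'}/\sqrt{q_{a'}}$, so $\|f\|^2\geq\sigma\|u\|^2$.

Construct $\Gamma=[g_1\cdots g_r]$ with $h=1$ and $\zeta=\sigma/(4b)$. This uses $Cb^2\sigma^{-2}n\log N$ users. Define the $r\times r$ diagonal matrices $D_j=\diag(\<p_a,g_j\>)_{a\in[r]}$ and put $\beta=\sigma/(2b)$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:sep}
\sum_jD_j^2\preceq I,\qquad\sum_j\big((D_j)_{aa}-(D_j)_{a'a'}\big)^2\geq\beta\Big(\frac1{q_a}+\frac1{q_{a'}}\Big)\quad(a\neq a').
\end{equation}

We need two lemmas, proved in Appendix~\ref{app:lem}. The first is the quantitative Stone--Weierstrass statement: no proper subspace can nearly contain $\sqrt\bq=(\sqrt{q_a})_a$ and be nearly invariant under all $D_j$.

\begin{lemma}\label{lem:sw}
Suppose \eqref{eq:sep} holds with $0<\beta\le\min_aq_a$. Let $S$ be an orthogonal projection in $\R^r$ of rank $d<r$. Then the $(d+1)$st largest eigenvalue of $S+\sqrt\bq\sqrt\bq^{\,T}+\sum_jD_jSD_j$ is at least $\beta/15$.
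\end{lemma}

The second estimates vectors in the span of the $p_a$ at a cost that does not grow with $N$.

\begin{lemma}\label{lem:max}
Let $f,g\in\R^N$ be known vectors of norm at most $1$, and let $D_g=\diag(\<p_a,g\>)_a$. Let $z$ be one of $B\sqrt\bq$, $BB^Tf$ and $BD_gB^Tf$. From $m$ users one can compute in polynomial time an estimate with $\E\|\hat z-z\|^2\le C(\sqrt{bn/m}+1/N)$.
\end{lemma}

\head{Part (c): growing the subspace.} At the start of round $d=0,\dots,r-1$ we hold a matrix $F\in\R^{N\times d}$ with orthonormal columns and
\begin{equation}\label{eq:inv}
\|(I-UU^T)F\|\le1/10 .
\end{equation}
Initially $F$ is empty. All $d$ singular values of $B^TF$ are at least $\sqrt{0.99\sigma}$. Let $S$ be the projection onto its range, so that $B^TFF^TB\succeq(\sigma/2)S$. Consider
\[
W=B\,\big[\sqrt\bq,\ B^TF,\ D_1B^TF,\ \dots,\ D_rB^TF\big].
\]
By Lemma~\ref{lem:sw}, $\sigma_{d+1}(W)^2\geq\sigma\cdot\frac\sigma2\cdot\frac\beta{15}=\frac{\sigma^3}{60b}$.

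The matrix $W$ has at most $r^2$ columns. Estimate each by Lemma~\ref{lem:max}, using one fresh set of $m=Cb^3r^6\sigma^{-6}n$ users. By Markov's inequality and the assumption on $N$, with probability at least $1-1/(100r)$,
\[
\|\hat W-W\|_F^2\le Cr^3\big(\sqrt{bn/m}+1/N\big)\le\sigma_{d+1}(W)^2/121 .
\]
Let $F'$ consist of the top $d+1$ left singular vectors of $\hat W$. The columns of $W$ lie exactly in the range of $U$, whatever the error in $F$. Therefore
\[
\|(I-UU^T)F'\|\le\|\hat W-W\|/\sigma_{d+1}(\hat W)\le1/10 .
\]
So \eqref{eq:inv} holds in the next round, and errors do not accumulate.

After $r$ rounds set $F_1=F_2=F_3=F$. Write $F^TI_vU=(F^TU)(U^TI_vU)+F^T(I-UU^T)I_vU$. For a good partition this gives $\sigma_r(F^TI_vU)\geq\sqrt{0.99}/4-1/10>1/8$, which implies \eqref{eq:F}. \qed

\section{Proof of the guarantee for the spectral method in Theorem~\ref{thm:tensor}}

Put $\eta=c\eps\kappa^{-3/2}$ and $\lambda=q_0^{-1/2}$. Split the retained users into two halves, each of size $m\geq C\kappa^2(1+\nu)^3\log(2r)/(q_0\eta^2)$.

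\head{Whitening.} For $u\neq v$ we have $\E Y_uY_v^T=A_uA_v^T$. Since $r\le1/q_0$,
\[
\E[\|Y_v\|^2\mid a]\le64\kappa(1+\nu)/q_0,\qquad\E Y_vY_v^T\preceq64\kappa(1+\nu)I .
\]
Lemma~\ref{lem:min}, applied to the first half, gives estimates $\hat\Sigma_{uv}$ with error at most $\eta$. Since $\|A_v^{-1}\|\le1$, we can write $\hat\Sigma_{uv}=A_u(I+\Delta_{uv})A_v^T$ with $\|\Delta_{uv}\|\le\eta$.

The symmetric part of $\hat\Sigma_{32}\hat\Sigma_{12}^{-1}\hat\Sigma_{13}$ then equals $A_3HA_3^T$ for a symmetric $H$ with $\|H-I\|\le C\eta$. Compute
\[
W_3=(A_3HA_3^T)^{-1/2},\qquad W_u=(\hat\Sigma_{u3}W_3)^{-1}\quad(u=1,2).
\]
The matrix $O=[o_1\cdots o_r]=W_3A_3H^{1/2}$ is orthogonal. We have $W_3A_3=OH^{-1/2}$ and $W_uA_u=OH^{1/2}(I+\Delta_{u3})^{-1}$. Hence, for all $v$,
\begin{equation}\label{eq:white}
\|W_vA_v-O\|\le C\eta,\qquad\|W_v\|\le\|W_vA_v\|\le2 .
\end{equation}

\head{The third moment.} Put $Z_v=W_vY_v$. Then $\E[\|Z_v\|^2\mid a]\le4(1+\nu)/q_0$ and $\E Z_vZ_v^T\preceq4(1+\nu)I$. By conditional independence, each flattening of $Z_1\otimes Z_2\otimes Z_3$ satisfies Lemma~\ref{lem:min} with $V=64(1+\nu)^3/q_0^2$. The three flattenings have rank one and the same singular value, so the estimator returns the same tensor $\hat T$ for all three. Using the second half of the users, its error is at most $\eta\lambda$ in $\|\cdot\|_\flat$.

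The mean of $Z_1\otimes Z_2\otimes Z_3$ is the image of $\sum_aq_a^{-1/2}e_a^{\otimes3}$ under $W_1A_1\otimes W_2A_2\otimes W_3A_3$. This diagonal tensor has $\|\cdot\|_\flat$ norm at most $\lambda$. So \eqref{eq:white} gives
\[
\|\hat T-T\|_\flat\le C\eta\lambda,\qquad T=\sum_aq_a^{-1/2}o_a^{\otimes3}.
\]

\head{Equalizing the coefficients.} Let $T_{(1)}$ denote the first flattening. Put
\[
R=(T_{(1)}T_{(1)}^T)^{1/2}=OQ^{-1/2}O^T,\qquad\hat R=(\hat T_{(1)}\hat T_{(1)}^T)^{1/2}.
\]
The eigenvalues of $R$ lie in $[\lambda/\sqrt\kappa,\lambda]$, and $\|\hat R^2-R^2\|\le C\eta\lambda^2$. If $x$ is a unit eigenvector of $\hat R-R$ with eigenvalue $t$, then $x^T(\hat R^2-R^2)x=t\,x^T(\hat R+R)x$. It follows that
\[
\|\hat R-R\|\le C\sqrt\kappa\,\eta\lambda,\qquad\|\hat R^{-1}\|\le2\sqrt\kappa/\lambda,\qquad\|\hat R^{-1}R-I\|\le C\kappa\eta .
\]
Apply $\hat R^{-1}$ to the first mode of $\hat T$ and symmetrize. The result $T'$ satisfies $\|T'-\sum_ao_a^{\otimes3}\|_\flat\le C\kappa\eta$. We now use the following lemma, proved in Appendix~\ref{app:lem}.

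\begin{lemma}\label{lem:dec}
Let $O=[o_1\cdots o_r]$ be orthogonal, and let $T'$ be symmetric with $\|T'-\sum_ao_a^{\otimes3}\|_\flat\le\tau\le c$. With probability at least $0.99$, a polynomial-time algorithm finds $\hat O$ with $\|\hat O-O\|\le9\tau$, up to the order of the columns.
\end{lemma}

Set $L_v=\hat O^TW_v$ and $\hat q_a=(\hat o_a^T\hat R\hat o_a)^{-2}$. Then $\|L_vA_v-I\|\le C\kappa\eta$ and
\[
|\hat q_a^{-1/2}-q_a^{-1/2}|\le C\kappa\eta\lambda\le C\kappa^{3/2}\eta\,q_a^{-1/2}.
\]
The choice of $\eta$ gives \eqref{eq:L}. \qed

\section{Proof of Theorem~\ref{thm:maj} for the majority features}

Fix a view $v$ and put $\alpha=10^{-3}$. Let $\Phi=8\sigma^{-1/2}\hat Q^{1/2}L_vF_v^T$, where $\hat Q=\diag(\hat\bq)$. Regularity gives $\|\Phi\|\le CK$. By \eqref{eq:L},
\[
\Phi I_v[p_1\cdots p_r]=\hat Q^{1/2}L_vA_vQ^{-1/2}=I+\Delta,\qquad\|\Delta\|\le3\cdot10^{-5}\le\alpha/4 .
\]
Choose an integer $s_0$, depending only on $K$, with $2\|\Phi\|^2/s_0\le\alpha^2/2$. If $s<s_0$, then $\ell\le C_K$ and the linear features already have the required noise level. Otherwise let $J$ be the largest odd integer not exceeding $\min\{s/s_0,\,2+\log r\}$. Divide the first $Js_0$ comparisons of the view into $J$ consecutive blocks. Let $h_j\in\R^r$ be the average of $N_vN^{-1/2}x_k\Phi e_k$ over block $j$.

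\head{Single blocks.} Condition on the type $a$ and put $u_j=h_j-e_a$. Write $\E_j$ for expectation given also the earlier blocks. Those blocks use $t\le Js_0\le N_v/2$ edges, and block $j$ is sampled uniformly from the rest of $E_v$. Removing the $t$ edges changes the mean of $N_vN^{-1/2}x_ke_k$ by at most $t/(N_v-t)+\sqrt{t/N}$ in norm. Its second moment stays below $2I$. Since $N\geq C_Kr\log(2r)$, these bounds and \eqref{eq:wor} give
\begin{equation}\label{eq:block}
\|\E_ju_j-\Delta e_a\|\le\frac{\alpha}{4\sqrt r},\qquad\E_ju_ju_j^T\preceq\alpha^2I .
\end{equation}

\head{Products of blocks.} For $S\subseteq[J]$ let $u_S$ be the entrywise product of the $u_j$ with $j\in S$, so that $u_\emptyset$ is the all-ones vector. We claim that for nonempty $S$,
\begin{equation}\label{eq:prod}
\E[u_Su_S^T\mid a]\preceq\alpha^{2|S|}I,\qquad\big\|\E[u_S\mid a]-(\Delta e_a)^{\circ|S|}\big\|\le|S|\alpha^{|S|}/\sqrt r .
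\end{equation}
Let $j=\max S$ and $S'=S\setminus\{j\}$. By induction, each coordinate of $u_{S'}$ has second moment at most $\alpha^{2|S'|}$. For any $f$, \eqref{eq:block} gives $\E_j\<f,u_S\>^2\le\alpha^2\|f\circ u_{S'}\|^2$, which proves the first bound. For the second, write
\[
\E[u_S\mid a]=\E[u_{S'}\mid a]\circ\Delta e_a+\E\big[u_{S'}\circ(\E_ju_j-\Delta e_a)\mid a\big].
\]
By Cauchy--Schwarz in each coordinate, the last term has norm at most $\alpha^{|S|}/\sqrt r$. Since $\|\Delta e_a\|_\infty\le\alpha$, the induction closes.

The operator norm is submultiplicative under $\circ$. So \eqref{eq:prod} shows that the matrix with columns $\E[u_S\mid a]$, $a\in[r]$, has norm at most $(1+|S|)\alpha^{|S|}\le(2\alpha)^{|S|}$.

\head{The features.} Consider the polynomial
\[
\Maj(t_1,\dots,t_J)=\sum_{|S|>J/2}\ \prod_{j\in S}t_j\prod_{j\notin S}(1-t_j)=\sum_{|S|>J/2}c_S\prod_{j\in S}t_j .
\]
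Expanding the products gives $\sum_S|c_S|\le3^J$. Since $J$ is odd, $\Maj({\bf1}+t)=1-\Maj(-t)$. Define $\Psi=\Maj(h_1,\dots,h_J)$ coordinatewise. It is computable in polynomial time because $J=O(\log r)$. Given type $a$,
\[
\Psi-e_a=\sum_{|S|>J/2}c_S\,\tilde u_S,
\]
where $\tilde u_S$ is $u_S$ with coordinate $a$ multiplied by $(-1)^{|S|+1}$. Minkowski's inequality and \eqref{eq:prod} give
\[
\Cov(\Psi\mid a)\preceq(3^J\alpha^{J/2})^2I\preceq e^{-J}I .
\]
Changing the sign of the diagonal of a matrix at most triples its norm. So the matrix with columns $\E[\Psi\mid a]$ is within $3\cdot3^J(2\alpha)^{J/2}\le1/2$ of $I$.

Take $Y_v=2q_0^{-1/2}\Psi$. The singular values of $A_v$ lie in $[1,3\sqrt\kappa]$, and the noise level is $4Kre^{-J}\le4K(1+e^2re^{-s/s_0})$. Since $s\geq\ell/96$, the theorem follows. \qed

\section{Proof of the technical lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:views}}

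The matrix $U^TI_vU$ is a sum of independent positive semidefinite matrices of norm at most $\mu^2r/N$, and its mean is $I/3$. By the matrix Chernoff bound \cite{Tro}, its smallest eigenvalue is below $1/4$ with probability at most $r\exp(-N/(96\mu^2r))$. The scalar Chernoff bound handles $N_v$. The first claim now follows from (C2).

Fix a good partition. If $\ell\le96$, then $s=1$, and the first three edges lie in different parts with probability at least $6N_1N_2N_3/N^3\geq3/16$. If $\ell>96$, the number of edges in a part is hypergeometric, with mean at least $\ell/4$ and variance at most its mean. By Chebyshev's inequality, all three counts are at least $\ell/8\geq s$ with probability at least $1/2$.

Retention depends only on the counts. Given the counts, the edge sequences in the three parts are independent and uniform. This gives conditional independence and the formula for the mean.

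For the covariance, fix the type and sample $k_1,\dots,k_h$ without replacement from any set of edges. For any $f$, the covariance of $x_{k_1}f_{k_1}$ and $x_{k_2}f_{k_2}$ equals that of $P_{k_1a}f_{k_1}$ and $P_{k_2a}f_{k_2}$, which is nonpositive. Hence
\begin{equation}\label{eq:wor}
\Cov\Big(\frac1h\sum_{i\le h}x_{k_i}e_{k_i}\Big)\preceq\frac1h\,\E\,e_{k_1}e_{k_1}^T .
\end{equation}
For $X_v$ this gives the bound $N_vI_v/(Ns)\preceq I/s$. \qed

\subsection{Proof of Lemma~\ref{lem:sw}}

Put $R=I-S$ and $H=\sqrt\bq\sqrt\bq^{\,T}+\sum_jD_jSD_j$. Then $0\preceq H\preceq2I$. Let $t_a^2=\sum_{a'\neq a}R_{aa'}^2$ with $t_a\ge0$. For diagonal $D$,
\[
\tr(RDSD)=\tr(R^2D^2)-\tr(RDRD)=\tfrac12\sum_{a,a'}R_{aa'}^2(D_{aa}-D_{a'a'})^2 .
\]
So \eqref{eq:sep} gives
\[
\tr(RH)\geq\|R\sqrt\bq\|^2+\beta\sum_at_a^2/q_a .
\]
By Cauchy--Schwarz, $R_{aa}\sqrt{q_a}\le|(R\sqrt\bq)_a|+t_a$. Since $R^2=R$,
\[
R_{aa}=R_{aa}^2+t_a^2\le\big(2(R\sqrt\bq)_a^2+3t_a^2\big)/q_a .
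\]
Summing over $a$ and using $q_a\geq\beta$ yields $\tr R\le(3/\beta)\tr(RH)$. Hence some unit vector $z$ in the range of $R$ has $z^THz\geq\beta/3$.

Let $x=u+tz$ be a unit vector with $Su=u$. Then $t^2\beta/3\le2x^THx+2u^THu\le2x^THx+4\|u\|^2$. Adding $\|u\|^2\beta/3\le\|u\|^2$ gives
\[
\beta/3\le2x^THx+5\|u\|^2\le5\,x^T(S+H)x .
\]
This holds on a subspace of dimension $d+1$, so the Courant--Fischer theorem applies. \qed

\subsection{Proof of Lemma~\ref{lem:max}}

Let $\mathcal C\subset\R^N$ be the set of vectors $(N^{-1/2}\<u_{i_k},u'_{j_k}\>)_k$, where the $u_i,u'_j$ are vectors of norm at most $b^{1/4}$ in a Hilbert space. It is a linear image of the set of positive semidefinite $2n\times2n$ matrices with diagonal at most $\sqrt b$. So it is compact, convex and symmetric, and projection onto it is a semidefinite program.

Each $p_a$ lies in $\mathcal C$. To see this, rescale the weights into $[b^{-1/2},b^{1/2}]$ and let $\phi_i(t)=\sqrt{2w_i}\,e^{-w_it}$, a unit vector in $L^2(0,\infty)$. Then
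\[
\frac{w_j-w_i}{w_i+w_j}=\tfrac12\<w_i^{-1/2}\phi_i,\,w_j^{1/2}\phi_j\>-\tfrac12\<w_i^{1/2}\phi_i,\,w_j^{-1/2}\phi_j\> .
\]
In all three cases $z=\sum_ac_ap_a$ with $|c_a|\le q_a$, so $z\in\mathcal C$.

Let $\omega$ be $1$, $\<f,y_1\>$ or $\<f,y_1\>\<g,y_2\>$, respectively. Then $\E\omega^2\le N/(N-1)\le2$, and $\|\E[\omega y_3]-z\|\le C/\sqrt N$ by \eqref{eq:bias}. Let $\bar z$ be the average of $\omega y_3$ over the $m$ users, and let $\hat z$ be its projection onto $\mathcal C$. Then
\[
\|\hat z-z\|^2\le\<\bar z-z,\hat z-z\>\le2\sup_{z'\in\mathcal C}\<\bar z-\E\bar z,z'\>+\frac C{\sqrt N}\|\hat z-z\| .
\]
Let $(i(t),j(t))$ be the third edge of user $t$, and let $\epsilon_t$ be independent random signs. By symmetrization and Grothendieck's inequality, the expected supremum is at most
\[
\frac{C\sqrt b}m\,\E\max_{u,u'\in\{\pm1\}^n}\sum_{t\le m}\epsilon_t\,\omega_t\,u_{i(t)}u'_{j(t)}\le\frac{C\sqrt b}m\,\E\sqrt{2\log(4^n)\sum_t\omega_t^2}\le C\sqrt{\frac{bn}m}.
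\]
Substituting this proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:dec}}

Theorem 1.1 of \cite{MSS} gives a polynomial-time algorithm which, given $T'$, returns with probability at least $0.99$ a set of vectors within Hausdorff distance $C\sqrt\tau$ of $\{o_1,\dots,o_r\}$. Normalize these vectors and keep a maximal $1/2$-separated subset. For small $c$ this gives unit vectors with $\|v_a-o_a\|\le1/16$ for $a\in[r]$. We then repeatedly replace each $v_a$ by the normalization of $T'(\cdot,v_a,v_a)$.

For the analysis, rotate so that $O=I$. Put $V=[v_1\cdots v_r]$, $t=\max_a\|v_a-e_a\|$ and $x=\|V-I\|$. Assume $t\le1/16$ and $\tau\le1/128$. Before normalization, the updated matrix is $\diag(V_{aa}^2)+Z_1+Z_2$, where $Z_1$ is the off-diagonal part of $V\circ V$ and $Z_2$ comes from the error tensor.

The nonnegative matrix $Z_1$ has column sums at most $t^2$ and row sums at most $x^2$, so $\|Z_1\|\le tx$. The vectors $v_a\otimes v_a$ have Gram matrix $(V^TV)\circ(V^TV)\preceq\|V\|^2I$. So $\|Z_2\|\le\tau(1+x)$, and each column of $Z_2$ has norm at most $\tau$.

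The norm of the $a$th updated column differs from $V_{aa}^2$ by at most $\|(Z_1+Z_2)e_a\|\le t^2+\tau$. In particular it is at least $1/2$. After normalization, therefore,
\[
t_{\rm new}\le4(t^2+\tau)\le1/16,\qquad x_{\rm new}\le4\|Z_1+Z_2\|\le x/2+4\tau .
\]
Initially $x\le\sqrt r$, so $x\le9\tau$ after $O(\log(r/\tau))$ iterations. \qed

\section{Proof of Theorem~\ref{thm:fit} for the error bound of the weights}

\noindent{\bf Part (i).} By conditional independence,
\[
\E[\psi_{a,v-1}\Pi X_v]=\Pi I_vB(L_{v-1}A_{v-1})^Te_a .
\]
We have $\sum_vI_v=I$, $Be_a=\sqrt{q_a}\,p_a$ and $\|B\|\le\sqrt{\kappa\sigma}\le\sqrt{\kappa q_a}$. So by \eqref{eq:L}, the sum of the three means is within $3\eps\sqrt{q_a}$ of $\sqrt{q_a}\,\Pi p_a$.

Since $\|L_v\|\le\|L_vA_v\|\le2$, we have $\E\psi_{a,v}^2\le4(1+\nu)$. By Lemma~\ref{lem:views}, the covariance $\Sigma$ of $\psi_{a,v-1}\Pi X_v$ satisfies
\[
\tr\Sigma\le4(1+\nu)(1+n/s),\qquad\|\Sigma\|\le8(1+\nu).
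\]
From $m\geq C\log(1/\delta')$ independent copies of a random vector with covariance $\Sigma$, the polynomial-time estimator of \cite{Hop} finds the mean within $C\sqrt{(\tr\Sigma+\|\Sigma\|\log(1/\delta'))/m}$, with probability at least $1-\delta'$. Use it with $\delta'=1/(100r)$ for each of the $3r$ means. Each error is at most $\eps\sqrt{q_0}/3$. Dividing by $\sqrt{\hat q_a}$ gives $\|\hat z_a-\Pi p_a\|\le4\sqrt2\,\eps+\eps\le7\eps$.

\head{Part (ii).} Center $\theta^{(a)}$, which makes it feasible for \eqref{eq:fit}, and put $u=\hat\theta-\theta^{(a)}$. The derivative of $\mathcal L$ in direction $u$ equals $\<\Pi p_a-\hat z_a,\nabla u\>$ at $\theta^{(a)}$, and it is nonpositive at $\hat\theta$. Along the segment between them, the second derivative is at least $\|\nabla u\|^2/(2b)$. Therefore $\|\nabla u\|\le2b\|\hat z_a-\Pi p_a\|$. By the definition of $\gamma$, $\|\nabla u\|^2\geq2\gamma\|u\|^2/n$.

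On the feasible set, the map from $\theta$ to the normalized weights has Jacobian $\diag(\bw)-\bw\bw^T$, whose norm is at most $b/n$. Since $\|\bw^{(a)}\|\geq n^{-1/2}$, the relative error is at most $b\|u\|/\sqrt n$. Combining the three bounds proves the claim. \qed

\section{Proof of the lower bound in Theorem~\ref{thm:lower}}

\noindent{\bf A packing.} Apply the Varshamov--Gilbert bound to $\{\pm1\}^{\lfloor n/2\rfloor}$. Append to each codeword its negative, and a zero if $n$ is odd. This gives a set $\Omega\subset\{0,\pm1\}^n$ of at least $e^{cn}$ vectors with coordinate sum zero and pairwise distances at least $\sqrt n/2$.

Let $\bw_\omega$ be the normalization of $(w^{(a)}_ie^{t\omega_i})_i$. Its dynamic range is at most $2b$, so its entries lie in $[1/(2bn),2b/n]$ and $\|\bw_\omega\|\le\sqrt{2b/n}$. The vector $\log\bw_\omega-\log\bw_{\omega'}$ is $t(\omega-\omega')$ plus a constant vector, and these two are orthogonal. Hence, for $\omega\neq\omega'$,
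\[
\|\bw_\omega-\bw_{\omega'}\|\geq\frac1{2bn}\cdot\frac{t\sqrt n}2=3\eps\sqrt{b/n}>\eps\big(\|\bw_\omega\|+\|\bw_{\omega'}\|\big).
\]
So no vector has relative error at most $\eps$ for two members of the packing.

\head{Information in one user.} Condition on the user's edges. Let $\mathbb P_0,\mathbb P_\omega$ be the laws of the outcomes under the original and perturbed mixtures, and let $\pi_0,\pi_\omega$ be the corresponding laws for type $a$. Each log-odds changes by at most $2t$, which costs at most $t^2/2$ in Kullback--Leibler divergence. By convexity,
\[
{\rm KL}(\mathbb P_\omega\|\mathbb P_0)\le q_a\,{\rm KL}(\pi_\omega\|\pi_0)\le q_a\ell t^2/2 .
\]
For a second bound, note that $\mathbb P_\omega-\mathbb P_0=q_a(\pi_\omega-\pi_0)$. In the original model every single outcome has probability in $[1/(1+b),b/(1+b)]$ under every type, so $\mathbb P_0\geq b^{-\ell}\pi_0$. The $\chi^2$ divergence on one edge is at most $(e^{2t}-1)^2\le7t^2\le1$. Thus
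\[
{\rm KL}(\mathbb P_\omega\|\mathbb P_0)\le\chi^2(\mathbb P_\omega\|\mathbb P_0)\le q_a^2b^\ell\big((1+7t^2)^\ell-1\big)\le4q_a^2\ell t^2(2b)^\ell .
\]

\head{Conclusion.} Draw $\omega$ uniformly from $\Omega$. Consider the event that some output vector has relative error at most $\eps$ for $\bw_\omega$. It has probability at least $1/2$ when the data come from model $\omega$. It has probability at most $r/|\Omega|$ when the data come from the original model, independently of $\omega$. By the data-processing inequality,
\[
|\cS|\cdot4\ell t^2q_a\min\{1,q_a(2b)^\ell\}\geq\tfrac12\log(|\Omega|/r)-\log2\geq cn .
\]
This is the first assertion.

For the second, start from a $K$-regular model, take $b=K$, and choose $a$ with $q_a\le1/r$. Then $t\le1/(4\sqrt K)$. The perturbation moves $p_a$ by at most $t$, so it moves $B$ by at most $\frac14(Kr)^{-1/2}$ in operator norm. By Weyl's inequality, all perturbed models are $2K$-regular. \qed

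\section{Proof of Proposition~\ref{prop:ex}}

Constants here depend on $D$ and on the law of the $\theta^{(a)}_i$. Let $B'$ have columns $\nabla\theta^{(a)}/\sqrt r$. Every entry of $B$ and $B'$ has mean zero by symmetry, and different types are independent. Hence the expectations of
\[
rB^TB,\qquad rB'^TB,\qquad rB'^TB'
\]
are the identity matrix times $\E\tanh^2(Z/2)$, $\E[Z\tanh(Z/2)]$ and $\E Z^2$, where $Z$ is the difference of two independent draws from the law. All three numbers are positive.

Each entry of these matrices depends on at most two types. Changing one $\theta^{(a)}_i$ changes the entry by at most $Cd_i/N$, where $d_i$ is the degree of $i$. Also $\sum_i(d_i/N)^2\le2d_{\max}/N\le4D/n$. By McDiarmid's inequality, with probability at least $1-1/n$ all entries are within $C\sqrt{\log n/n}$ of their means. The errors in operator norm are then at most $Cr\sqrt{\log n/n}$, which is as small as we wish when $c$ is small.

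So the nonzero eigenvalues of $M$ are $r$ numbers of order $1/r$, and the model is regular. Finally, since $\Pi B'=B'$, every unit vector $u$ satisfies
\[
\|\Pi Bu\|\geq\frac{\<B'u,Bu\>}{\|B'u\|}\geq\frac1{C\sqrt r}.
\]
This gives $\sigma_r(\Pi M\Pi)\geq1/(Kr)$ for a large enough $K$. \qed

\end{document}
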